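# Global Nonlinear $H_\infty$ Regulation on the Special Orthogonal Group $SO(3)$ using Vector Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement-feedback $H_\infty$ regulator problem is studied for a fully actuated rigid body with known inertia. The sensors are a noisy gyro and noisy measurements of fixed directions, at least two of which are non-collinear. The chordal error from a fixed target attitude, the angular velocity, and the control torque are penalized with weights $a$, $b$, and $\rho$. The torque disturbance and the gyro error have scales $\sigma$ and $g$. Among all causal regulators with a finite energy gain from the vector errors, the infimum of the global energy gain from the torque disturbance and the gyro error is shown to be exactly $\sqrt{\rho^2\sigma^2+b^2g^2}$, whatever the inertia. The linearized model gives $\rho\sigma$ instead. A finite-dimensional estimator/controller pair is derived which comes within any prescribed ratio of the infimum. Its gain from the vector errors is optimal up to a factor which depends only on that ratio. The guarantee covers all initial attitudes and angular velocities, and disturbances of any amplitude. When $b=0$, the regulator needs no gyro. A standard class of passivity-based gyro-free controllers is shown to have infinite gain.

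## 1 Introduction

An attitude control system must reject disturbance torques while acting on noisy measurements. Nonlinear $H_\infty$ theory treats both requirements through one number, the worst-case energy gain from the disturbances and sensor errors to the controlled variables. For linear plants, the best possible gain is characterized by two Riccati equations and a coupling condition [1]. For nonlinear plants, these are replaced by Hamilton–Jacobi inequalities, which can usually be solved only near an equilibrium [2].

For the rigid body, control and estimation have mostly been treated separately. State-feedback $H_\infty$ laws are given in [3], [4], [5], and an almost global inverse optimal law on $SO(3)$ is given in [6]. Worst-case attitude filters are developed with quaternions in [7], and with rotation matrices and vector directions by Aslam and Haydar [8], whose analysis is local. The latter paper proposes, as a longer-term goal, the generalized $H_\infty$ regulator problem on $SO(3)$. In that problem an estimator and a controller are designed together against the worst-case disturbances.

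Several works address attitude control by output feedback. Capua et al. [9] obtain local output-feedback $H_\infty$ designs by sum-of-squares programming. Gyro-free stabilization has been achieved through passivity [10], [11] and through a hybrid observer [12]. Robustness of passivity-based laws to bounded torques is studied in [13], and $\mathcal L_2$ attenuation by a saturated gyro-free law in [14]. We are not aware of an earlier result which determines the optimal global attenuation level of a rigid body with noisy sensors.

The main contribution of this paper is to determine that level for the torque and gyro disturbances, and to construct a regulator which approaches it. The answer differs from that of the linearized problem for a simple reason. Measured directions are bounded, so errors of bounded power can conceal an arbitrarily fast spin.

The regulator combines several known devices. It draws damping from a filtered derivative, as in [10]. The filter bandwidth is driven by a residual and also scales the storage function, in the spirit of adaptive and dynamic high-gain control [15], [16]. Unwanted equilibria are removed by hysteresis between two potentials on the sphere, following [17], [18]. The main new step is a storage function which makes these devices work together at the optimal level, under large measurement errors and uniformly in the inertia.

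Section 2 poses the problem and states the main theorem. Section 3 proves it, first by constructing worst-case disturbances and then by deriving the regulator. Section 4 compares the result with linearized and passivity-based designs, and Section 5 concludes.

### 1.1 Notation

The group $SO(3)$ consists of the $3\times3$ orthogonal matrices with determinant $1$, and $x^\times y=x\times y$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. A rotation $R$ through the angle $\theta$ satisfies
$$\|R-I\|^2=4\sin^2(\theta/2)=3-\operatorname{tr}R .$$
The median of three numbers is written $\operatorname{med}$. Relations involving time derivatives hold almost everywhere. We use the fact that a maximum or median of absolutely continuous functions has, almost everywhere, the derivative of any argument with which it coincides.

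## 2 Problem Formulation

We consider the model
$$
\begin{aligned}
\dot R&=R\omega^\times, & J\dot\omega&=J\omega\times\omega+u+\sigma d,\\
\omega_m&=\omega+g\delta, & y_i&=R^\top r_i+k_i\varepsilon_i .
\end{aligned}\tag{1}
$$
Here $u$ is the control torque, $d$ is the torque disturbance, $\delta$ is the gyro error, and $\varepsilon=(\varepsilon_i)$ collects finitely many vector errors. The scales $\sigma,g,k_i$ are positive. This is the sensor model of [8], with Euler's equation added.

The body frame consists of principal axes, so that $J=\operatorname{diag}(m_1,m_2,m_3)$. As for every physical rigid body, the moments can be ordered so that
$$0<m_1\le m_2\le m_3\le m_1+m_2 .\tag{2}$$
The inertial frame is chosen so that the target attitude is $I$.

The references $r_i$ are constant, and at least two are non-collinear. Their combined noise scale $k\in(0,\infty)$ is defined by
$$k^{-2}=\min_{\|e\|=1}\sum_i k_i^{-2}\|e\times r_i\|^2 .\tag{3}$$
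The penalty variable $z$ is specified by
$$\|z\|^2=a^2\|R-I\|^2+b^2\|\omega\|^2+\rho^2\|u\|^2,\qquad a,\rho>0,\quad b\ge0 .$$

A *regulator* is any causal map from locally square-integrable data $(\omega_m,y)$ to locally square-integrable torques. It may be nonlinear, time-varying, or infinite-dimensional. It *achieves* a pair of finite positive levels $(\gamma,\gamma_v)$ if there is a finite function $V_0$, with $V_0(I,0)=0$, such that
$$
\int_0^T\|z\|^2dt\le V_0(R(0),\omega(0))+\int_0^T\Big[\gamma^2\big(\|d\|^2+\|\delta\|^2\big)+\gamma_v^2\|\varepsilon\|^2\Big]dt\tag{4}
$$
for every $T$ and every closed-loop solution on $[0,T]$ with square-integrable disturbances.

**Theorem 1.** *Under the above assumptions, let*
$$\gamma_*=\sqrt{\rho^2\sigma^2+b^2g^2}.$$

*(a) If a regulator achieves $(\gamma,\gamma_v)$, then $\gamma\ge\gamma_*$ and $\gamma_v\ge\sqrt2\,ak$.*

*(b) For every $\Gamma>1$ there is a number $C(\Gamma)$, depending on $\Gamma$ alone, such that the regulator of Section 3.2, suitably tuned, achieves $(\Gamma\gamma_*,\,C(\Gamma)\,ak)$. It has thirteen continuous states and two binary states. Its closed-loop solutions are unique and defined for all time. If the disturbances have finite total energy, then $(R,\omega)\to(I,0)$ from every initial attitude and angular velocity.*

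*(c) A regulator which does not use $\omega_m$ can achieve finite levels if and only if $b=0$. In that case, the regulator in (b) does not use $\omega_m$ and applies a bounded torque.*

**Remark 1.** The usual formulation has a single level $\gamma=\gamma_v$. By Theorem 1, its infimum $\gamma_{\rm opt}$ satisfies
$$\max\{\gamma_*,\sqrt2\,ak\}\le\gamma_{\rm opt}\le\max\{\Gamma\gamma_*,C(\Gamma)\,ak\}\quad\text{for all }\Gamma>1 .$$
Thus $\gamma_{\rm opt}$ is within an absolute factor of $\rho\sigma+bg+ak$ for all parameters. Moreover, $\gamma_{\rm opt}/\gamma_*\to1$ as $ak/\gamma_*\to0$, uniformly in the inertia.

## 3 Regulator Derivation

We first prove the lower bounds. We then specify the regulator, construct its storage function, and establish a dissipation inequality.

### 3.1 Worst-case Disturbances

Fix a regulator which achieves $(\gamma,\gamma_v)$. Keep the body at rest at some $R_0\ne I$ by taking exact measurements and $\sigma d=-u$. Then (4) gives
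$$a^2\|R_0-I\|^2T+\Big(\rho^2-\frac{\gamma^2}{\sigma^2}\Big)\int_0^T\|u\|^2dt\le V_0(R_0,0)$$
for all $T$. Hence $\gamma>\rho\sigma$.

The remaining disturbances depend on the state. The next lemma shows that they can be realized against an arbitrary regulator.

**Lemma 1.** *Let $P\in\mathbb R^{3\times3}$ and $0\le\vartheta<\rho\sigma/\gamma$. Every closed-loop solution on $[0,t_0]$ can be continued to $[0,\infty)$ so that, for $t>t_0$,*
$$\sigma d=-\vartheta u,\qquad \|\omega_m-\omega\|+\sum_i\|y_i-R^\top Pr_i\|\le e^{-t}.$$

*Proof.* Set the data equal to the current value of $(\omega,R^\top Pr_i)$. Hold them constant until the displayed discrepancy reaches $e^{-t}$, and then refresh them. During each holding period, causality makes $u$ a prescribed function of time, so the motion is well defined.

Suppose that the refresh times accumulate at a finite time $t_1$. The sensor errors are bounded on $(t_0,t_1)$, and $\rho^2>\gamma^2\vartheta^2/\sigma^2$. Therefore (4) implies $u\in\mathcal L_2(t_0,t_1)$. Since $\frac{d}{dt}\|J\omega\|\le\|u\|$, the state is bounded, and by (1) it is uniformly continuous on this interval. This contradicts the accumulation. ∎

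*Vector errors.* Let $e$ attain the minimum in (3), and put $P=ee^\top$. Apply Lemma 1 with $t_0=0$ and $\vartheta=0$, obtaining a solution $(R,\omega)$. Since $2P-I$ is a rotation, $((2P-I)R,\omega)$ is a second solution with the same data and torque. For both solutions, $d=0$, $\delta\to0$, and $\|\varepsilon\|^2\to k^{-2}$. Furthermore,
$$\|R-I\|^2+\|(2P-I)R-I\|^2=6-2e^\top Re\ge4 .$$
Add the two instances of (4), divide by $T$, and let $T\to\infty$. This gives $\gamma_v^2\ge2a^2k^2$.

*Torque and gyro disturbances.* It remains to treat $b>0$. Start at $(I,0)$ and supply the constant data $\omega_m=0$, $y_i=r_i$ on $[0,T]$. The regulator responds with a fixed torque $u^0$. For $\Omega,\alpha>0$, impose the motion
$$\omega(t)=\Omega\sinh(\alpha t)\,e_3$$
by taking $\sigma d=m_3\dot\omega-u^0$ and $\delta=-\omega/g$. The corresponding vector errors are bounded independently of $\Omega$.

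Continue this solution by Lemma 1, with $P=I$ and $\vartheta=\rho^2\sigma^2/\gamma^2$. For $t>T$, the sensor errors have energy bounded independently of $\Omega$. The net torque is $\tau=(1-\vartheta)u$, and
$$\|z\|^2-\gamma^2\|d\|^2\ \ge\ b^2\|\omega\|^2+\frac{\rho^2\|\tau\|^2}{1-\vartheta}\ \ge\ -\frac{b\rho}{\sqrt{1-\vartheta}}\,\frac{d}{dt}\big(\omega^\top J\omega\big).$$
The first inequality and (4) show that $\omega\in\mathcal L_2(T,\infty)$, so $\omega\to0$ along a sequence of times. Take the limit in (4) along that sequence, divide by $\Omega^2$, and let $\Omega\to\infty$. We obtain
$$\int_0^T\Big[\Big(b^2-\frac{\gamma^2}{g^2}\Big)\sinh^2\alpha t-\frac{\gamma^2m_3^2\alpha^2}{\sigma^2}\cosh^2\alpha t\Big]dt+\frac{b\rho m_3}{\sqrt{1-\vartheta}}\sinh^2\alpha T\le0 .$$
Multiplying by $2\alpha/\sinh^2\alpha T$ and letting $T\to\infty$ yields
$$b^2-\frac{\gamma^2}{\sigma^2}(m_3\alpha)^2+\frac{2b\rho}{\sqrt{1-\vartheta}}\,m_3\alpha\le\frac{\gamma^2}{g^2}.$$
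The maximum of the left-hand side over $\alpha>0$ is $b^2/(1-\vartheta)$. Hence $b^2g^2\le\gamma^2-\rho^2\sigma^2$, which proves Theorem 1(a).

If the regulator does not use $\omega_m$, the same argument applies with $\omega_m=\omega$ and $\delta=0$ on $[0,T]$. The term $\gamma^2/g^2$ then disappears, and $b>0$ gives a contradiction. This proves the necessity in Theorem 1(c).

### 3.2 Estimator, Gain Update Equation, and Control Law

*Normalization.* We measure torque in a unit $U$, to be chosen in Section 3.4, and time in the unit $T_0=\sqrt{m_3/U}$. In these units,
$$J=\operatorname{diag}(\mu,m_2,1),\qquad 1-m_2\le\mu\le m_2\le1,\qquad m_2\ge\tfrac12 .\tag{5}$$
Let $w$ be the normalized disturbance torque, and put $\tau=u+w$, $p=J\omega$, and $x_i=Re_i$.

The regulator has two channels, $j=1,2$, which follow the body axes $x_1$ and $x_2$. Their inertia scales are $\mu_1=1$ and $\mu_2=\mu$. Two scales are needed for uniformity, since a slender body rolls much more easily than it turns. The tuning parameters are
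$$\beta\ge0,\qquad G,L\ge1,\qquad K\in(0,1],\qquad \eta\in(0,\tfrac14],\qquad \eta_0=\eta/144 .$$

*Static reconstruction.* Put $\operatorname{dist}(y,X)^2=\sum_ik_i^{-2}\|y_i-X^\top r_i\|^2$. Using McShane's extension formula [19], define a matrix $\bar Y$ entrywise by
$$\bar Y_{ii'}=\min_{X\in SO(3)}\big[X_{ii'}+k\operatorname{dist}(y,X)\big].$$
Let $Y$ be the Frobenius projection of $\bar Y$ onto the convex set $\{X:\|X\|\le1\}$. The map $y\mapsto Y$ is Lipschitz.

If $e$ is the axis of $RX^\top$, then $\|(R-X)^\top r_i\|=\|R-X\|\,\|e\times r_i\|$. By (3) and the triangle inequality, $k\operatorname{dist}(y,X)\ge\|R-X\|-k\|\varepsilon\|$. Together with the choice $X=R$, this gives $|\bar Y_{ii'}-R_{ii'}|\le k\|\varepsilon\|$. Consequently,
$$\|Y\|\le1,\qquad n:=\|Y-R\|\le3k\|\varepsilon\| .\tag{6}$$

*Gains.* For a pair of bandwidths $\lambda=(\lambda_1,\lambda_2)$, define
$$
\begin{aligned}
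\beta_j(\lambda)&=\beta+\lambda_j^{-1}, & B(\lambda)&=\beta I+\frac{J}{\lambda_1}+\frac{(1+\mu)I-J}{\lambda_2},\\
\Lambda(\lambda)&=\operatorname{diag}(\lambda_2,\lambda_1,\lambda_1), & A(\lambda)&=\big(B(\lambda)-\beta I\big)\Lambda(\lambda).
\end{aligned}
$$

*Estimator and gain update.* The continuous states are $\xi_j,\zeta_j\in\mathbb R^3$ and a scalar $\ell$. They start from $\xi_j=\zeta_j=e_j$ and $\ell=0$, and satisfy
$$
\begin{gathered}
\dot\xi_j=\hat\lambda_j(Ye_j-\xi_j),\qquad \beta_j(\hat\lambda)\,\dot\zeta_j=Ye_j-\zeta_j,\qquad \hat\lambda_j=\frac{L}{\sqrt{\mu_j}}+\frac{\ell}{\mu_j},\\
\dot\ell=GE-\eta_0\nu,\qquad E=\sum_j\|Ye_j-\xi_j\|^2,\qquad \nu=\frac{\ell}{L\sqrt\mu+\ell}.
\end{gathered}\tag{7}
$$

*Switching.* Each channel has two affine potentials,
$$\Phi_j^0(x)=1-e_j\cdot x,\qquad \Phi_j^1(x)=\tfrac53-\tfrac13e_3\cdot x .$$
The active potential, initially $\Phi_j^0$, is denoted by $\Phi_j$, and $F_j=-\nabla\Phi_j$. Let $\Delta_j$ be the active potential minus the inactive one. The two are exchanged whenever $\Delta_j(\zeta_j)$ reaches $1/6$.

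*Control law.* With $\alpha_1=1$ and $\alpha_2=1/140$, set
$$
\hat v=\begin{bmatrix}-\xi_2\cdot Ye_3\\ \xi_1\cdot Ye_3\\ -\xi_1\cdot Ye_2\end{bmatrix},\qquad
\psi(\lambda,X)=KB(\lambda)^{-1}\sum_j\alpha_j\beta_j(\lambda)\,e_j\times X^\top F_j .
$$
The torque is the sum of gyro damping, estimated damping, and a restoring term:
$$u=-\beta\omega_m-A(\hat\lambda)\hat v+\psi(\hat\lambda,Y).\tag{8}$$

*Existence of solutions.* Between switches, the closed loop is a locally Lipschitz Carathéodory system. From (7), $\|\xi_j\|,\|\zeta_j\|\le1$ and $0\le\ell\le8Gt$. The last two terms of (8) are bounded, by (10) and (11) below, which also hold at $\hat\lambda$. Since $-\beta\omega\cdot p\le0$, the momentum cannot escape in finite time. Between successive switches, $\Delta_j(\zeta_j)$ moves from $-1/6$ to $1/6$ at a locally bounded speed, so switches cannot accumulate. Solutions are therefore unique and global.

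### 3.3 Storage Function

Fix $\vartheta\in[\eta,1-2\eta]$. Below, $C$ denotes an absolute constant, and $C_*$ denotes a constant which depends only on $\eta,G,L$. Both may change from line to line. Neither depends on $K,J,\beta$, or $\vartheta$.

Measurement errors can keep $\hat\lambda$ small during a fast spin. The analysis therefore uses the larger bandwidths
$$\lambda_j=\max\{\hat\lambda_j,\kappa_j\},\qquad \kappa_1=\|p\|,\qquad \kappa_2=\Big(\frac1\mu\sum_im_i(1+\mu-m_i)\omega_i^2\Big)^{1/2}.$$
The speeds $\kappa_1,\kappa_2$ are conserved in torque-free motion. Unless other arguments are shown, $\beta_j,B,\Lambda,A,\psi$ are now evaluated at $(\lambda,R)$. Let $\iota=1$ when $\lambda\ne\hat\lambda$, and $\iota=0$ otherwise. We also introduce
$$
\begin{gathered}
v=\Lambda^{-1}\omega,\qquad s=B\omega,\qquad D=\sum_j\frac{\kappa_j^2}{\lambda_j^2},\qquad \phi_j=e_j\times R^\top F_j,\\
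\tilde\xi_j=x_j-\xi_j,\qquad \tilde\zeta_j=x_j-\zeta_j,\qquad q_j=\tilde\xi_j-\frac{\dot x_j}{\lambda_j},\qquad w_g=\beta(\omega_m-\omega).
\end{gathered}
$$
Thus $-s$ is the intended damping torque, and $q_j$ is the differentiation error. The symbols $\tilde\xi,\tilde\zeta,q$ denote the stacked vectors. Remainders will be measured against
$$Q=\|s\|^2+\|\psi\|^2+\|q\|^2+\|\tilde\zeta\|^2+\nu+\|w\|^2+\|w_g\|^2+n^2 .$$

*Elementary bounds.* Write $\omega_\perp=(\omega_2,\omega_3)$. From (5),
$$\|\omega_\perp\|\le2\kappa_1,\qquad \|\omega\|\le\kappa_2\le\sqrt2\|\omega\|,\qquad \kappa_1\le\kappa_2\le\kappa_1/\mu .$$
The pair $\hat\lambda$ satisfies the last ordering as well, so
$$\lambda_1\le\lambda_2\le\lambda_1/\mu,\qquad \mu_j\lambda_j^2\ge L^2 .\tag{9}$$
The diagonal entries of $A$ are $1+\mu\lambda_2/\lambda_1$ and, for $i=2,3$, $m_i+(1+\mu-m_i)\lambda_1/\lambda_2$. Let $j(1)=2$ and $j(2)=j(3)=1$, and let $B_i$ be the diagonal entries of $B$. Then
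$$\tfrac12I\le A\le2I,\qquad \tfrac12\beta_{j(i)}\le B_i\le2\beta_{j(i)},\qquad \beta_2\le\beta_1,\qquad |B_2-B_3|\le\mu\beta_1 .\tag{10}$$
The $j$-th component of $e_j\times X^\top F_j$ vanishes. Hence, for every matrix $X$,
$$\beta_j\le2B_i\ \ (i\ne j),\qquad \beta_j|\phi_{j,i}|\le2B_i,\qquad \|\psi(\lambda,X)\|\le CK\|X\| .\tag{11}$$
Since $R^\top\dot x_1=(0,\omega_3,-\omega_2)$ and $R^\top\dot x_2=(-\omega_3,0,\omega_1)$, we also have
$$
\begin{gathered}
\|\dot x_j\|\le2\kappa_j,\qquad \beta_j\|\dot x_j\|\le2\|s\|,\qquad \beta_2\|\omega\|\le2\|s\|,\qquad \beta\|\omega\|\le\|s\|,\\
\iota\le D\le2,\qquad \tfrac14\|v\|^2\le D\le3\|v\|^2\le12\|s\|^2 .
\end{gathered}\tag{12}
$$

The same formulas for $\dot x_j$ give
$$v=\big(x_3\cdot(\tilde\xi_2-q_2),\ -x_3\cdot(\tilde\xi_1-q_1),\ x_2\cdot(\tilde\xi_1-q_1)\big).$$
By orthogonality of the $x_i$, it follows that $\|\hat v-v\|\le\|q\|+2n$ and $\|\hat v\|\le\|\tilde\xi\|+2n$. Since $s=\beta\omega+Av$, the control law can be written as
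$$u=-s+\psi-w_g+f,\qquad \|f\|\le2\|\hat v-v\|+2\iota\|\hat v\|+CK(n+\iota).$$
As $\tilde\xi$ is bounded and $\iota\le D$,
$$\|f\|^2\le C\big(\|q\|^2+n^2+\|\tilde\xi\|D+KD\big).\tag{13}$$
From the definition of $q$, (12), and (13),
$$\|\tilde\xi\|^2+E\le C\big(\|s\|^2+\|q\|^2+n^2\big),\qquad \|\tau\|^2\le CQ .\tag{14}$$
Finally, $\kappa_1\dot\kappa_1=p\cdot\tau$ and $\mu\kappa_2\dot\kappa_2=\omega^\top((1+\mu)I-J)\tau$, so $\mu_j|\dot\kappa_j|\le\|\tau\|$. Using (9), we obtain
$$\mu_j|\dot\lambda_j|\le|\dot\ell|+\iota\|\tau\|\le CGQ,\qquad |\dot\beta_j|=\frac{|\dot\lambda_j|}{\lambda_j^2}\le\frac{CGQ}{L^2},\qquad \|\dot B\|\le\frac{CGQ}{L^2}.\tag{15}$$

The next three lemmas supply the kinetic, estimator, and attitude parts of the storage function.

**Lemma 2.** *The function $N=\omega^\top JB\omega+\sum_j\mu_j(\lambda_j-\hat\lambda_j)\ge0$ satisfies*
$$\dot N=2s\cdot\tau-D\dot\ell .$$

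*Proof.* We have $\omega^\top JB\omega=\beta\omega^\top J\omega+\sum_j\mu_j\kappa_j^2/\lambda_j$. The vector $s$ is a linear combination of $p$ and $\omega$, so it is orthogonal to $p\times\omega$. Hence
$$\dot N=2s\cdot\tau+\sum_j\Big[\Big(1-\frac{\kappa_j^2}{\lambda_j^2}\Big)\mu_j\dot\lambda_j-\dot\ell\Big].$$
Almost everywhere, either $\lambda_j=\kappa_j$ or $\mu_j\dot\lambda_j=\dot\ell$. In both cases, the bracket equals $-\dot\ell\,\kappa_j^2/\lambda_j^2$. ∎

**Lemma 3.** *Let*
$$S=\sum_j\Big(\frac{\|\tilde\xi_j\|^2}{2\lambda_j}-\frac{\tilde\xi_j\cdot\dot x_j}{\lambda_j^2}\Big),\qquad Z=\ell+\sum_j\beta_j\|\tilde\zeta_j\|^2 .$$
*Then $S\ge-2N/L^2$, and there is an absolute constant $C_0\ge1$ such that*
$$
\begin{aligned}
\dot S&\le-\tfrac12\|q\|^2+C_0\big(n^2+\|\tilde\xi\|D+GQ/L^2\big),\\
\dot Z&\le-\|\tilde\zeta\|^2-\eta_0\nu+C_0G\big(\|s\|^2+\|q\|^2+n^2+Q/L^2\big).
\end{aligned}
$$

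*Proof.* Completing the square, the $j$-th term of $S$ is at least $-\|\dot x_j\|^2/(2\lambda_j^3)$. By (9) and (12), this is at least $-2L^{-2}\mu_j\kappa_j^2/\lambda_j$, which proves the lower bound.

Euler's equation gives
$$
R^\top\ddot x_1=\Big(-\|\omega_\perp\|^2,\ \ (1+\mu-m_2)\omega_1\omega_2+\tau_3,\ \ \frac{(\mu+m_2-1)\omega_1\omega_3-\tau_2}{m_2}\Big).
$$
By (5), the coefficients of $\omega_1\omega_2$ and $\omega_1\omega_3$ lie in $[0,2\mu]$. Also, (2) gives $\|\dot\omega\|\le\|\omega\|^2+\|\tau\|/\mu$, and $\|\ddot x_2\|\le\|\dot\omega\|+\|\omega\|^2$. Thus $\|\ddot x_j\|\le8\kappa_j^2+2\|\tau\|/\mu_j$ in both channels, and
$$\|\ddot x_j\|/\lambda_j^2\le8D+2\|\tau\|/L^2 .$$

The derivative of the $j$-th term of $S$ is
$$q_j\cdot\frac{\dot{\tilde\xi}_j}{\lambda_j}-\tilde\xi_j\cdot\frac{\ddot x_j}{\lambda_j^2}-\frac{\dot\lambda_j}{\lambda_j^2}\Big(\frac{\|\tilde\xi_j\|^2}{2}-2\tilde\xi_j\cdot\frac{\dot x_j}{\lambda_j}\Big),$$
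where, by (7),
$$\frac{\dot{\tilde\xi}_j}{\lambda_j}=-q_j+\Big(1-\frac{\hat\lambda_j}{\lambda_j}\Big)\tilde\xi_j-\frac{\hat\lambda_j}{\lambda_j}(Y-R)e_j .$$
Here $0\le1-\hat\lambda_j/\lambda_j\le\iota\le D$. The vectors $q_j$, $\tilde\xi_j$, and $\dot x_j/\lambda_j$ have norm at most $4$. Young's inequality, (14), and (15) now give the bound on $\dot S$.

For $Z$, we compute
$$\frac{d}{dt}\big(\beta_j\|\tilde\zeta_j\|^2\big)=\dot\beta_j\|\tilde\zeta_j\|^2+2\beta_j\tilde\zeta_j\cdot\dot x_j-\frac{2\beta_j}{\beta_j(\hat\lambda)}\,\tilde\zeta_j\cdot\big(\tilde\zeta_j+(Y-R)e_j\big).$$
The ratio $\beta_j/\beta_j(\hat\lambda)$ lies in $[1-\iota,1]$. By (12) and (15), the right-hand side is at most $-\|\tilde\zeta_j\|^2+C(\|s\|^2+n^2+GQ/L^2)$. Adding $\dot\ell=GE-\eta_0\nu$ and using (14) completes the proof. ∎

For the attitude part, define
$$\chi_j=\frac{L^2}{\mu_j\lambda_j^2}\in(0,1],\qquad M=\operatorname{diag}(\chi_2,\chi_1,\chi_1)B^{-1},\qquad \Pi=Mp,$$
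and set $W=K\sum_j\alpha_jW_j$, where
$$W_j=2(1-\vartheta)\beta_j\operatorname{med}\Big\{\Phi_j(\zeta_j)-\tfrac1{12},\ \ \Phi_j(x_j)-\frac{\phi_j\cdot\Pi}{1-\vartheta},\ \ \Phi_j(\zeta_j)+\tfrac1{12}\Big\}.$$
The second argument is a potential with a momentum cross term. The median keeps it close to the value on which the switching decision is based.

**Lemma 4.** *The function $W$ does not increase at switches, satisfies $W\ge-C_*KN$, and between switches obeys*
$$\dot W\le-2\psi\cdot\big((1-\vartheta)s+\tau\big)+C_*KQ .$$

*Proof. Switches.* At a switch, $\Phi_j(\zeta_j)$ drops by $1/6$. The largest possible new median therefore equals the smallest possible old one.

*Lower bound.* By (10) and $m_i\le\mu_{j(i)}$, the diagonal entries of $M$ satisfy
$$M_i\le\frac{2L^2}{\mu_{j(i)}\lambda_{j(i)}},\qquad |\Pi_i|\le2L^2|v_i|,\qquad B_i\Pi_i^2\le4L^2m_iB_i\omega_i^2 .\tag{16}$$
Both potentials are nonnegative on the unit ball and satisfy $\|\phi_j\|^2\le2\Phi_j(x_j)$. Completing the square gives $W_j\ge-\eta^{-1}\beta_j\sum_{i\ne j}\Pi_i^2$. By (11) and (16), this is at least $-C_*N$.

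*Cross term.* We claim that
$$\Big|\frac{d}{dt}\big(\beta_j\phi_j\cdot\Pi\big)-\beta_j\phi_j\cdot B^{-1}\tau\Big|\le C_*Q .\tag{17}$$
The expression inside the absolute value is
$$\dot\beta_j\phi_j\cdot\Pi+\beta_j\phi_j\cdot\dot Mp+\beta_j\phi_j\cdot(M-B^{-1})\tau+\beta_jH_j,$$
where $H_j=\dot\phi_j\cdot Mp+\phi_j\cdot M(p\times\omega)$. We bound the four terms in turn.

The first is at most $C_*Q$ in magnitude by (15) and (16), since $v$ is bounded. For the second, we use (11), (15), (16), and
$$B_i\dot M_ip_i=\dot\chi_{j(i)}p_i-\dot B_i\Pi_i,\qquad |\dot\chi_{j(i)}p_i|\le2\mu_{j(i)}|\dot\lambda_{j(i)}|\,|v_i| .$$
For the third, note that $\sqrt{\chi_j}\ge1-\nu$ when $\iota=0$. Thus $(1-\chi_j)^2\le2\nu+\iota\le CQ$, and (11) and (14) apply.

For the fourth term with $j=2$, we have $\|\dot\phi_2\|\le\|\omega\|$. The first component of $p\times\omega$ has magnitude at most $\mu\|\omega\|^2$, and the other two at most $\|\omega_\perp\|\|\omega\|$. By (16) and (12),
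$$\beta_2|H_2|\le CL^2\|v\|\,\beta_2\|\omega\|\le C_*Q .$$
For $j=1$, write $c=R^\top F_1$, so that $\dot c=c\times\omega$ and $\phi_1=(0,-c_3,c_2)$. Expansion gives
$$
\begin{aligned}
H_1={}&-c_1\big(M_2m_2\omega_2^2+M_3\omega_3^2\big)+c_2\omega_1\omega_2\big[(M_2-M_3)m_2+\mu M_3\big]\\
&+c_3\omega_1\omega_3\big[M_3-M_2+\mu M_2\big].
\end{aligned}
$$
By (10), $\beta_1M_2,\beta_1M_3\le2\chi_1$ and $\beta_1|M_2-M_3|\le4\mu\chi_1$. Each occurrence of $\omega_1$ therefore carries a factor $\mu$, and
$$\beta_1|H_1|\le C\chi_1\kappa_1^2\le CL^2D .$$
This proves (17).

*Derivative.* It suffices to show that
$$\dot W_j\le-2\beta_j\phi_j\cdot\big((1-\vartheta)\omega+B^{-1}\tau\big)+C_*Q .\tag{18}$$
Where the median equals its second argument, this follows from $\frac{d}{dt}\Phi_j(x_j)=-\phi_j\cdot\omega$, (15), and (17).

Elsewhere, $\|\tilde\zeta_j\|+\|\Pi\|/\eta>1/12$, and so $1\le C_*Q$. Since $\beta_j\|\dot\zeta_j\|\le2$, we then have $|\dot W_j|\le C(1+|\dot\beta_j|)\le C_*Q$. By (11) and (14), the first term on the right of (18) has magnitude at most $C\sqrt Q\le C_*Q$. Hence (18) holds there too. ∎

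We also need the restoring torque to control the attitude error on all of $SO(3)$.

**Lemma 5.** *At all times, $K^2\|R-I\|^2\le C\big(\|\psi\|^2+\|\tilde\zeta\|^2\big)$.*

*Proof.* We first show that
$$\|x_j-e_j\|\le70\|\phi_j\|+14\|\tilde\zeta_j\| .\tag{19}$$
Let $x^*$ be the nearer to $x_j$ of the two points $\pm F_j/\|F_j\|$. Then $\|x_j-x^*\|\le3\sqrt2\|\phi_j\|\le5\|\phi_j\|$, which proves (19) if $x^*=e_j$.

In the other three cases, direct evaluation gives $\Delta_j(x^*)\ge1/3$. Since $\Delta_j(\zeta_j)\le1/6$ and $\Delta_j$ has Lipschitz constant $\sqrt{10}/3\le7/6$, we get
$$\tfrac17\le\|x^*-\zeta_j\|\le5\|\phi_j\|+\|\tilde\zeta_j\| .$$
Now (19) follows from $\|x_j-e_j\|\le2$.

Next, consider $B\psi/K=\beta_1\phi_1+\beta_2\phi_2/140$. We have $\phi_{1,1}=\phi_{2,2}=0$. Since $F_2\perp e_1$, we also have $|\phi_{2,3}|=|F_2\cdot x_1|\le\|x_1-e_1\|$. Therefore (10) gives
$$\|\phi_1\|\le\frac{2\|\psi\|}{K}+\frac{\|x_1-e_1\|}{140},\qquad \|\phi_2\|\le\frac{280\|\psi\|}{K}+\|x_1-e_1\| .$$
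Substitution in (19) bounds first $\|x_1-e_1\|$, and then $\|x_2-e_2\|$, by $C(\|\psi\|/K+\|\tilde\zeta\|)$. The relation $x_3=x_1\times x_2$ completes the proof. ∎

### 3.4 Dissipation Inequality

Since $u+(s-\psi)=f-w_g$, completion of squares gives
$$
\begin{aligned}
2(s-\psi)\cdot u&=\|f-w_g\|^2-\|u\|^2-\|s-\psi\|^2,\\
2(s-\psi)\cdot w&\le\vartheta\|s-\psi\|^2+\|w\|^2/\vartheta .
\end{aligned}
$$
On adding Lemmas 2 and 4, the terms in $s\cdot\psi$ cancel, and
$$\dot N+\dot W\le\|f-w_g\|^2+\frac{\|w\|^2}{\vartheta}-\|u\|^2-(1-\vartheta)\big(\|s\|^2+\|\psi\|^2\big)-D\dot\ell+C_*KQ .$$
The storage function is
$$V=N+W+k_SS+k_ZZ .$$
We choose $k_S,G,k_Z,L,K$ in this order, each as a function of $\eta$ alone.

*Choice of $k_S$.* We use $\|f-w_g\|^2\le(1+\eta/2)\|w_g\|^2+(1+2/\eta)\|f\|^2$, together with (13) and Lemma 3. For $k_S$ sufficiently large, there is a constant $C_1\ge1$, depending only on $\eta$, such that
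$$
\begin{aligned}
\dot N+\dot W+k_S\dot S\le{}&\Big(1+\frac\eta2\Big)\|w_g\|^2+\frac{\|w\|^2}{\vartheta}-\|u\|^2-(1-\vartheta)\big(\|s\|^2+\|\psi\|^2\big)\\
&-2\|q\|^2+C_1n^2+\big(C_1\|\tilde\xi\|-\dot\ell\big)D+\Big(\frac{C_1G}{L^2}+C_*K\Big)Q .
\end{aligned}\tag{20}
$$

*Choice of $G$.* Take $G=C_1^2/(4\eta_0)$. Since $\|\tilde\xi\|\le\sqrt E+2n$, Young's inequality gives $C_1\|\tilde\xi\|\le2\eta_0+GE+4Gn^2$. The gain update (7) cancels $GE$. By (12),
$$\big(C_1\|\tilde\xi\|-\dot\ell\big)D\le3\eta_0D+8Gn^2\le\frac\eta4\|s\|^2+8Gn^2 .$$

*Choice of $k_Z$.* Take $k_Z=\eta/(4C_0G)$. By Lemma 3,
$$k_Z\dot Z\le-k_Z\|\tilde\zeta\|^2-k_Z\eta_0\nu+\frac\eta4\big(\|s\|^2+\|q\|^2+n^2+Q/L^2\big).$$

*Choice of $L$ and $K$.* Take $L$ large and then $K$ small, so that
$$\frac{C_1G+1}{L^2}+C_*K\le k_Z\eta_0,\qquad \frac{2k_S}{L^2}+C_*K\le\frac12 .$$
The second condition and Lemmas 3 and 4 give
$$V\ge\tfrac12N+k_Z\ell\ge0 .\tag{21}$$
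The first condition bounds the total remainder by $k_Z\eta_0Q$, where $k_Z\eta_0\le\min\{\eta/2,k_Z/2\}$. Expanding $Q$ and adding the preceding estimates to (20), we arrive at
$$
\dot V+\|u\|^2+(1-\vartheta-\eta)\big(\|s\|^2+\|\psi\|^2\big)+\frac{k_Z}{2}\|\tilde\zeta\|^2\le(1+\eta)\Big(\|w_g\|^2+\frac{\|w\|^2}{\vartheta}\Big)+C_\eta n^2 .\tag{22}
$$
Now use $1-\vartheta-\eta\ge\eta$, the bound $\|s\|\ge\beta\|\omega\|$, and Lemma 5. This yields
$$
\dot V+\|u\|^2+(1-\vartheta-\eta)\beta^2\|\omega\|^2+c_\eta\|R-I\|^2\le(1+\eta)\Big(\|w_g\|^2+\frac{\|w\|^2}{\vartheta}\Big)+C_\eta n^2 ,\tag{23}
$$
where $c_\eta,C_\eta>0$ depend only on $\eta$. The function $V$ does not increase at switches. Its initial value is a finite function of $(R(0),\omega(0))$ which vanishes at $(I,0)$.

*Return to physical units.* Given $\Gamma>1$, choose $\eta$ with $(1+\eta)/(1-3\eta)\le\Gamma^2$, and set
$$\vartheta=\eta+(1-3\eta)\frac{\rho^2\sigma^2}{\gamma_*^2},\qquad U=\frac{a}{\rho\sqrt{c_\eta}},\qquad \beta=\frac{b}{\rho UT_0\sqrt{1-\vartheta-\eta}} .$$
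Then $\vartheta\in[\eta,1-2\eta]$ and $1-\vartheta-\eta=\eta+(1-3\eta)b^2g^2/\gamma_*^2$. The normalized disturbances are $w=\sigma d/U$ and $w_g=\beta T_0g\delta$.

Multiply (23) by $\rho^2U^2$. The three penalty terms on the left become $\|z\|^2$. By (6), the right-hand side is at most
$$(1+\eta)\Big(\frac{b^2g^2\|\delta\|^2}{1-\vartheta-\eta}+\frac{\rho^2\sigma^2\|d\|^2}{\vartheta}\Big)+\frac{9C_\eta}{c_\eta}a^2k^2\|\varepsilon\|^2 .$$
The coefficients of $\|\delta\|^2$ and $\|d\|^2$ are at most $\Gamma^2\gamma_*^2$. Integration and (21) give (4), with $C(\Gamma)=3\sqrt{C_\eta/c_\eta}$.

Suppose that the disturbances have finite total energy. Then $V$ is bounded, and (21) bounds $\ell$, $\lambda$, and $\omega$. By (22) and (23), the signals $u$, $s$, and $R-I$ are square-integrable. Since $\lambda$ is bounded, so is $B^{-1}$, and $\omega$ is square-integrable as well. By (1), $R$ and $\omega$ are uniformly continuous, so Barbalat's lemma gives $(R,\omega)\to(I,0)$.

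Finally, $b=0$ gives $\beta=0$. The law (8) is then bounded and does not use the gyro. This completes the proof of Theorem 1. ∎

## 4 Comparison with Existing Designs

Two comparisons show which features of Theorem 1 are genuinely global.

### 4.1 Case A: Linearized Design

For the model linearized at $(I,0)$, every $\gamma>\rho\sigma$ can be achieved with a finite $\gamma_v$, without a gyro and for any $b$. To see this, consider one axis, $m\ddot\theta=u+\sigma d$, with $u=-h(\theta+\dot\theta)$. As $h\to\infty$, the gains from $d$ to $\theta$ and $\dot\theta$ tend to zero, and the gain from $d$ to $u$ tends to $\sigma$.

Now fix $h$. Replace $\theta$ by its least-squares estimate from the vector measurements, and differentiate this estimate through a sufficiently fast first-order filter. The gain from $d$ changes arbitrarily little, and the gain from $\varepsilon$ is finite. The first argument of Section 3.1 shows that $\rho\sigma$ is also a lower bound.

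The linearized infimum is therefore $\rho\sigma$, and it suggests that the gyro is dispensable. The global infimum is larger by the factor $\sqrt{1+b^2g^2/(\rho^2\sigma^2)}$, however accurate the vector sensors are.

### 4.2 Case B: Passivity-based Gyro-free Design

A common gyro-free design, see [10], [11], takes $-u$ to be the attitude gradient of a bounded smooth potential $\Psi$. The potential also depends on an auxiliary state $\xi$, which moves in a compact set at bounded speed. With exact measurements, $u\cdot\omega=-\dot\Psi+\partial_\xi\Psi\cdot\dot\xi$. Hence, for some constant $P_0$ and all $t_1\le t_2$,
$$\|u\|\le P_0,\qquad \int_{t_1}^{t_2}u\cdot\omega\,dt\ge-P_0(1+t_2-t_1).\tag{24}$$

**Proposition 1.** *Suppose that, with exact measurements, the closed-loop solutions of a regulator continue for all time and satisfy (24) with a common constant $P_0$. Then the regulator achieves no finite pair of levels.*

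*Proof.* Use exact measurements. From $(I,0)$, impose $\omega=te_3$ on $[0,T]$, and take $d=0$ afterwards. Since $u$ is bounded, the disturbance energy is $O(T)$. By (24), the kinetic energy remains above $m_3T^2/4$ on a subsequent interval whose length is of order $T^2$.

On that interval, put $h=RJ\omega$ and
$$X=\frac{\operatorname{tr}\big[(h^\times)^\top(R-I)\big]}{2\|h\|^2}=O(1/T).$$
Since $\dot h=Ru$ is bounded and $\dot R=(R\omega)^\times R$,
$$\dot X\ge\frac{\omega^\top J\omega-\|J\omega\|\|\omega\|\|R-I\|}{\|J\omega\|^2}-O(T^{-2})\ge\frac1{m_3}-\frac{\|R-I\|}{m_1}-O(T^{-2}).$$
The mean of $\|R-I\|$ over the interval is thus at least $m_1/m_3-o(1)$. By the Cauchy–Schwarz inequality, $\int\|z\|^2dt$ is at least of order $T^2$. This contradicts (4) for large $T$. ∎

**Remark 2.** A regulator with a finite global gain and a bounded torque must therefore be able to absorb unbounded power. In (7), a sustained residual raises the bandwidth, which allows the braking torque to remain effective at high spin rates.

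## 5 Conclusion

The generalized $H_\infty$ regulator problem on $SO(3)$ has been studied for set-point control of a fully actuated rigid body with known inertia. The infimal global attenuation level for the torque and gyro disturbances is $\sqrt{\rho^2\sigma^2+b^2g^2}$. A finite-dimensional regulator comes within any prescribed ratio of this level. Its gain from the vector errors is optimal up to a factor which is independent of the body, the sensors, and the weights.

The result has limitations. The constant $C(\Gamma)$ has not been optimized, and the tuning supplied by the proof is conservative. The exact trade-off between $\gamma$ and $\gamma_v$ remains open. Gyro bias, uncertain inertia, and moving target attitudes have not been treated.
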